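# Initialization-Free Economic Dispatch Under Link Failures: Minimal Memory and a $2k+1$ Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies time-invariant distributed controllers for economic dispatch with quadratic costs. They must reach the exact optimum from every initial state while a changing set of at most $k$ communication links is down, possibly forever. For affine controllers with additive link coupling and no capacity limits, the attainable numbers of states per agent are characterized exactly. On a ring of $n$ buses with one failure, every agent needs $n-1$ states. The ring bound extends to nonlinear additive controllers that have a failure-independent equilibrium and satisfy a continuity or local stability condition. In contrast, on every $(2k+1)$-edge-connected graph, a controller built on an erasure code needs only $2(d_i-k)$ states at an agent of degree $d_i$. For a sufficiently small gain it converges exponentially, with capacity limits and uniformly over the failure patterns. The threshold is sharp for the controller classes above: on a family of $2k$-regular, $2k$-edge-connected graphs, some agent needs $\Omega(n/k^2)$ states, even without additive coupling. On $(2k+1)$-edge-connected graphs, a second coded controller handles line flow limits asymptotically, with $O(kd_i)$ states and no gain condition.**

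***Index Terms*—Distributed control, economic dispatch, initialization-free algorithms, link failures, fundamental limitations.**

## I. Introduction

Economic dispatch divides a load among generators at the least total cost. In a distributed implementation, the agents at the buses compute this division over a communication network. Since loads, generators and links change during operation, the computation should not depend on a coordinated start.

Several initialization-free controllers are available. In [1], saddle point dynamics are driven by consensus estimates, which gives exponential stability without capacity limits and practical stability with them. In [2], a mismatch estimator is connected to a nonsmooth gradient flow. In [3], proportional-integral consensus is combined with projections. These controllers recover once the graph stops changing. However, their integrators settle at values that depend on the graph, so a link failure generally disturbs a dispatch that was already correct. The underlying estimators are surveyed in [4].

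Other methods address changing graphs directly. The algorithms in [5], [6] are exact, but they rely on a conserved sum that has to be initialized. The controller in [7] needs no initialization, but it is approximate at finite gain. In [8]–[10], variables are stored for each link and kept during an outage. The copies at the two ends are reconciled when the link returns, or are discarded when it is declared lost. Vanishing gains [11], discontinuous coupling [12] and stored communication histories [13] offer further options, outside the class of time-invariant continuous dynamics. The locality of state resets between different realizations of an algorithm is studied in [14].

A basic difficulty remains: a silent link may return at once or never. Keeping its variables preserves their initial error, while discarding them disturbs a correct solution. It is therefore unclear whether controllers of the type in [1]–[3] can be redesigned to be both initialization-free and exact under link failures, and at what cost.

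This paper answers the question in terms of memory and connectivity.

1. For affine controllers with additive coupling and no capacity limits, a necessary and sufficient condition on the numbers of states is obtained on every graph. On a ring, every agent needs $n-1$ states, even with a leader, knowledge of the nominal graph and arbitrarily slow switching. This bound also holds for two classes of nonlinear additive controllers.
2. On $(2k+1)$-edge-connected graphs, coded controllers tolerate $k$ failures with memory depending only on $k$ and the local degree. Capacity limits and line flow limits are covered.
3. For the same controller classes, connectivity $2k$ does not guarantee such a memory bound, although connectivity $k+1$ already keeps the network connected.

Several ideas come from other areas. The necessary condition resembles the internal model principle [15]. One nonlinear bound uses the exchange argument from the theory of message spaces [16]. Protection by several spanning trees and by failure-independent network codes appears in [17] and [18], and the parity checks below are of Reed–Solomon type [19]. The new results are the memory characterization, the threshold, and the use of such a code as the integral action of a dispatch controller.

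Section II collects the tools and Section III defines the problem. Section IV states the results, Section V gives examples, and Section VI concludes. The theorems are proved in the appendices.

## II. Preliminaries

The vector of ones is $\mathbf 1$, and $\mathcal U=\{u\in\mathbb R^n:\mathbf 1^Tu=0\}$. For a simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$, the degree of vertex $i$ is $d_i$. A graph is $c$-edge-connected if every cut has at least $c$ edges. The multigraph $b\mathcal G$ is obtained by replacing every edge by $b$ parallel edges, called *strands*.

In a 2-edge-connected multigraph, two edges are *in series* if they coincide or form a cut. This is an equivalence relation, and a cycle contains either all or none of the edges of a class. Deleting a class of $\sigma\ge2$ edges leaves $\sigma$ components, which that class joins in a ring.

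**Lemma 1.** [20], [21] *A multigraph contains $N$ edge-disjoint spanning trees if and only if every partition of its vertices into $q$ parts is crossed by at least $N(q-1)$ edges.*

The next lemma is a form of the matroid union argument in rigidity theory [22]. Its polynomial version is also used in coding theory [23]. Let $g(t)=[1,t,\dots,t^{N-1}]^T$.

**Lemma 2.** *Let a multigraph on $\mathcal V$ contain $N$ edge-disjoint spanning trees, and give each edge $s$ a real label $t_s$. For all labels outside the zero set of a nonzero polynomial, the following holds. Whenever $\zeta_1,\dots,\zeta_n\in\mathbb R^N$ sum to zero, there are numbers $\phi_{is}$, opposite at the two ends of each edge $s$, such that*
$$\sum_{s\ni i}\phi_{is}\,g(t_s)=\zeta_i,\qquad i\in\mathcal V .$$

*Proof.* Use only the tree edges, and omit the equation of vertex $n$, which follows from the others. This leaves a square system of order $N(n-1)$. If each $g(t_s)$ is replaced by a free vector $g_s$, the determinant is linear in each $g_s$. It is nonzero when $g_s$ is the $a$th unit vector on the $a$th tree, since the system then splits into reduced incidence matrices of trees. The vectors $g(t)$ span $\mathbb R^N$, so by multilinearity the determinant is nonzero for some labels. □

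Labels are called *generic* if they are distinct, nonzero and outside this zero set. Independent uniform draws from an interval are generic with probability one.

The last lemma is the usual argument for constrained consensus; see, e.g., [24].

**Lemma 3.** *Let $\{\Psi_F\}$ be a finite family of nonnegative convex functions with Lipschitz gradients and a common zero. Along $\dot x=-\nabla\Psi_{F(t)}(x)$, with $F(t)$ piecewise constant, the distance to every common zero is nonincreasing. Every limit point is a zero of some $\Psi_F$.*

*Proof.* For a common zero $x^\circ$, convexity gives $\frac{d}{dt}\frac12\|x-x^\circ\|^2\le-\min_F\Psi_F(x)$. Thus $x$ and $\dot x$ are bounded. The function $\min_F\Psi_F(x(t))$ is integrable and Lipschitz, so it tends to zero. □

## III. Problem Formulation

Bus $i$ has a constant load $D_i$ and a generator with output $P_i$. The dispatch problem is
$$\begin{aligned}&\text{minimize }\sum_{i=1}^n f_i(P_i),\qquad f_i(P_i)=\alpha_iP_i^2+\beta_iP_i,\\&\text{subject to }\mathbf 1^TP=\mathbf 1^TD,\qquad P_i^{\min}\le P_i\le P_i^{\max},\end{aligned}\tag{1}$$
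where $\alpha_i>0$ and the limits may be infinite. Its solution is $P^*(D)$. Wherever no limit is reached,
$$P_i^*(D)=w_i\mathbf 1^TD+\text{const},\qquad w_i>0.\tag{2}$$

**Assumption 1.** *The nominal communication graph $\mathcal G$ is $(k+1)$-edge-connected, where $k\ge1$ and $n\ge3$.*

**Assumption 2.** *Problem (1) is feasible.*

A *failure set* is a set $F\subseteq\mathcal E$ with $|F|\le k$. A *failure signal* $F(t)$ is piecewise constant, with finitely many switches in bounded intervals. Constant signals are included. Let $a_{ij}(t)=1$ if $\{i,j\}\in\mathcal E\setminus F(t)$ and $a_{ij}(t)=0$ otherwise, and let $\mathcal N_i(t)=\{j:a_{ij}(t)=1\}$.

Agent $i$ has a state $x_i\in\mathbb R^{m_i}$. With $z_i=(x_i,D_i)$, a controller has the form
$$\dot x_i=X_i^{\mathcal N_i(t)}\big(z_i,(z_j)_{j\in\mathcal N_i(t)}\big),\qquad P_i=Y_i(z_i).\tag{3}$$
It is *additive* if
$$\dot x_i=X_i(z_i)+\sum_j a_{ij}(t)X_{ij}(z_i,z_j),\tag{4}$$
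and *affine* if all its maps are affine. Solutions are understood in the Carathéodory sense.

**Definition 1.** A controller is *$k$-reliable* if, for every feasible load, initial state and failure signal, solutions exist on $[0,\infty)$ and all of them satisfy $P(t)\to P^*(D)$.

**Remark 1.** *The maps in (3) may differ between agents and may depend on $\mathcal G$ and on all costs and limits. Messages are unrestricted. An agent may also change its law when it loses a link. Explicit time dependence and Filippov sliding motions are outside the model.*

## IV. Main Results

Sections IV.A and IV.B give the memory requirements. Section IV.C constructs a controller, Section IV.D derives the threshold, and Section IV.E adds line flow limits.

### A. Minimal Memory without Inequality Constraints

**Definition 2.** A *routing scheme* $\theta$ assigns a linear form $\theta_{ij}^F$ on $\mathcal U$ to each failure set $F$ and each ordered pair of adjacent vertices, such that
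$$\theta^F_{ij}=-\theta^F_{ji},\qquad \theta^F_{ij}=0\ \text{ if }\{i,j\}\in F,\qquad \sum_j\theta^F_{ij}(u)=u_i .$$
Its *rank* at agent $i$ is
$$\rho_i(\theta)=\dim\operatorname{span}\{\theta^F_{ij}:\ \{i,j\}\in\mathcal E,\ |F|\le k\}.$$

Thus $\theta^F(u)$ is a virtual flow that balances the injections $u$ over the surviving links.

**Theorem 1.** *Suppose that Assumption 1 holds and there are no capacity limits. A $k$-reliable additive affine controller with dimensions $m_1,\dots,m_n$ exists if and only if some routing scheme satisfies*
$$\rho_i(\theta)\le m_i,\qquad i=1,\dots,n.\tag{5}$$
*For every $\tau>0$, condition (5) remains necessary if convergence is required only for signals whose switches are at least $\tau$ apart.*

*Proof.* See Appendix A. □

**Remark 2.** *No boundedness or convergence of the internal states is assumed. The theorem says that an agent must hold its incident flows for all failure sets simultaneously. It cannot save memory by recomputing them after a failure.*

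### B. Lower Bound for Nonlinear Controllers

Let $\bar D$ be a load at which no generator reaches a limit. Three classes of controllers are considered.

- **(R1)** There are no capacity limits and the controller is affine.
- **(R2)** For $D$ near $\bar D$, there is a state $x^*(D)$, continuous in $D$, that is an equilibrium for every failure set.
- **(R3)** At load $\bar D$, some $\bar x$ is an equilibrium for every failure set, and the controller is $C^1$ near $(\bar x,\bar D)$. Moreover, for some function $\omega(t)\to0$,
$$\|P(t)-P^*(D)\|\le\omega(t)\,\|(x(0)-\bar x,\ D-\bar D)\|$$
for all failure signals and all $(x(0),D)$ near $(\bar x,\bar D)$.

Class (R2) requires neither smoothness nor a convergence rate. Class (R3) requires a common equilibrium at only one load.

**Theorem 2.** *On a ring of $n\ge3$ buses, every 1-reliable additive controller of class (R1), (R2) or (R3) satisfies*
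$$m_i\ge n-1\quad\text{for every }i.$$
*For additive controllers of class (R3), condition (5) is necessary on every graph satisfying Assumption 1.*

*Proof.* See Appendix B. □

**Remark 3.** *Under (R2), the proof shows that $(x_i^*(D),D_i)$ determines the whole vector $D$ near $\bar D$. Every agent on the ring then holds the load information of a central dispatcher.*

### C. Algorithm Design with Inequality Constraints

Choose an integer $b\ge1$ such that
$$b\mathcal G\ \text{ contains }N=kb+1\text{ edge-disjoint spanning trees},\tag{6}$$
and give the strands generic labels. The trees are used only in the analysis.

Agent $i$ forms the $N\times bd_i$ Vandermonde matrix $G_i=[g(t_s)]_{s\ni i}$, which has rank $N$. Let $h_i$ be the least-norm solution of $G_ih_i=g(0)$, and let the columns of $Q_i$ be an orthonormal basis of $\ker G_i$. The agent has a price $\lambda_i\in\mathbb R$ and a state $\xi_i\in\mathbb R^{bd_i-N}$. It sets
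$$P_i=R_i(\lambda_i),\qquad \phi_i=h_i(P_i-D_i)+Q_i\xi_i,\tag{7}$$
where $R_i(\lambda)$ is the projection of $(\lambda-\beta_i)/(2\alpha_i)$ onto $[P_i^{\min},P_i^{\max}]$.

The mismatch on a strand $s$ between $i$ and $j$ is $r_s=\phi_{is}+\phi_{js}$. Let $\hat r_i$ list the mismatches of the strands at $i$, with zeros for those on failed links. The updating laws are
$$\dot\lambda_i=-\sum_ja_{ij}(t)(\lambda_i-\lambda_j)-\delta\,h_i^T\hat r_i,\qquad \dot\xi_i=-Q_i^T\hat r_i.\tag{8}$$
This controller is additive and has $m_i=b(d_i-k)$ states at agent $i$.

The design rests on the identity
$$\sum_s r_s\,g(t_s)=\sum_iG_i\phi_i=\mathbf 1^T(P-D)\,g(0),\tag{9}$$
which holds in every state. Failures hide at most $kb$ mismatches, and any $kb+1$ vectors $g(t)$ with distinct arguments are independent. Hence, if the visible mismatches vanish, so do the hidden ones and the power imbalance.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (6) hold, with generic labels. There is a $\delta^*>0$, depending only on $\mathcal G$, $k$, $b$, the labels and $\min_i\alpha_i$, such that (7), (8) is $k$-reliable for $0<\delta<\delta^*$. For each such $\delta$, each load and each bounded set of initial states, there are $C_0,c_0>0$ such that*
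$$\|P(t)-P^*\|\le C_0e^{-c_0t}$$
*for all failure signals. The capacity limits hold at all times, and the state converges to a point that is an equilibrium for every failure set.*

*Proof.* See Appendix C. □

**Remark 4.** *No dwell time is needed, a failed link need never return, and all generators may be at their limits. As in [1], the admissible gain depends on the network. No bound on the convergence rate in terms of $n$ is claimed.*

### D. The Connectivity Threshold

**Theorem 4.**

1. *If $\mathcal G$ is $(2k+1)$-edge-connected, then (6) holds with $b=2$. Hence $2(d_i-k)$ states at agent $i$ suffice.*
2. *For all $k\ge1$ and $q\ge3$, there is a $2k$-regular, $2k$-edge-connected graph with $n=2kq$ vertices with the following property. Every $k$-reliable controller (3) of class (R1), (R2) or (R3), additive or not, has*
$$\max_i m_i\ge\frac{n-2k}{4k^2}.$$
3. *Let $k=1$, let $\mathcal G$ be 2-edge-connected, and let $\sigma$ be the size of its largest series class. Then (6) holds with $b=3\sigma-1$. Every 1-reliable additive controller of class (R1) or (R3) has $\max_i m_i\ge\sigma-1$. On a ring, (6) holds with $b=n-1$, which gives exactly $n-1$ states per agent.*

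*Proof.* See Appendix D. □

**Remark 5.** *Controller (7), (8) is of class (R2) at every $\bar D$ as above, and of class (R1) when there are no limits. The upper and lower bounds therefore concern the same classes. For additive affine controllers and single failures, part 3 shows that the optimal memory is $\Theta(\sigma)$ on all 2-edge-connected graphs of bounded degree.*

### E. Economic Dispatch with Line Flow Constraints

As in [1, Sec. IV.C], let the transmission graph equal the nominal communication graph. A failure interrupts the messages along a line, while the line continues to carry power. With $y_{ij}$ the flow from $i$ to $j$, the problem is
$$\begin{aligned}&\text{minimize }\sum_if_i(P_i)\\&\text{subject to }P_i=D_i+\sum_jy_{ij},\qquad y_{ij}=-y_{ji},\\&\qquad\qquad\ \ P_i^{\min}\le P_i\le P_i^{\max},\qquad |y_{ij}|\le y_{ij}^{\max}.\end{aligned}\tag{10}$$
Infinite line limits are allowed, so (1) is a special case. For $y_i=(y_{ij})_j$, define $J_i(y_i)=f_i(D_i+\sum_jy_{ij})$ if the generator and line limits at bus $i$ hold, and $J_i(y_i)=+\infty$ otherwise. Let $J_i^*$ be the convex conjugate.

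Give every link $6k$ parity strands and three data strands, and set $N=k(6k+3)$. Agent $i$ stores one number $\phi_{is}$ per incident strand. On link $\{i,j\}$, its three data coordinates represent a flow $y_{ij}$, a price $\pi_{ij}$ and a payment $v_{ij}$. One end stores the price with the opposite sign. Zero mismatch thus means
$$y_{ij}=-y_{ji},\qquad\pi_{ij}=\pi_{ji},\qquad v_{ij}=-v_{ji}.\tag{11}$$
With $G_i$ and $\hat r_i$ formed from all incident strands, define the closed convex set
$$\mathcal C_i=\Big\{\phi_i:\ G_i\phi_i=0,\ \ J_i(y_i)+J_i^*(\pi_i)\le\sum_jv_{ij}\Big\}.$$
The updating law is
$$\dot\phi_i=\operatorname{proj}_{\mathcal C_i}(\phi_i)-\phi_i-\hat r_i.\tag{12}$$
The flow references $y_{ij}$ and the output $P_i=D_i+\sum_jy_{ij}$ are read from $\operatorname{proj}_{\mathcal C_i}(\phi_i)$.

**Theorem 5.** *Suppose that $\mathcal G$ is $(2k+1)$-edge-connected and (10) is feasible. Let all labels be distinct and the parity labels generic. Then, for every initial state and failure signal, the state of (12) converges. The references satisfy the generator and line limits at all times and converge to an optimal solution of (10).*

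*Proof.* See Appendix E. □

Controller (12) has $(6k+3)d_i$ states at agent $i$ and no gain to tune. An agent needs only $k$ and the data of its own bus and links.

## V. Case Studies

The following examples are analytical consequences of the theorems.

*1) Ring:* Without capacity limits, the controller in [1, (3), (4)] is additive and affine, with four states at each follower. By Theorems 1 and 2, it is not 1-reliable on a ring with $n\ge6$, whatever the gains and dwell time. The same holds for every additive affine redesign of that size. On a ring of 118 buses, 117 states per agent are necessary and sufficient.

*2) Ring with Chords:* Join each of these 118 buses to the opposite bus by a communication link. A cut containing only two ring edges also contains a chord, so the new graph is 3-edge-connected. Four states per agent now suffice, including capacity limits.

*3) Four Fully Connected Buses:* This graph has two edge-disjoint spanning trees, so $k=b=1$ is admissible. The local equations are $\sum_s\phi_{is}=P_i-D_i$ and $\sum_st_s\phi_{is}=0$. If link $s$ is down and the other mismatches vanish, (9) gives $r_s=\mathbf 1^T(P-D)$ and $t_sr_s=0$. Power is therefore balanced, with two states per agent. One state at every agent is impossible in Theorem 1, since each $\theta_{ij}^F$ would be a multiple of both $u_i$ and $u_j$, and hence zero.

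## VI. Conclusion

For additive affine controllers without capacity limits, the memory needed for exact initialization-free dispatch under link failures equals the rank of a routing scheme. For the affine and nonlinear classes considered, edge connectivity $2k+1$ is the least that guarantees memory independent of the network size at bounded degree. At this connectivity, coded controllers also handle generator and line limits. The choice of labels for fast convergence and the extension to directed links remain open.

## Appendix A
## Proof of Theorem 1

*Necessity.* Subtracting two trajectories with the same failure signal removes the constant terms. Write $z_i=(x_i,u_i)$ for the differences of states and loads. Then
$$\dot z=A_{F(t)}z,\qquad A_F=A^0+\sum_{e\notin F}E_e .$$
Here $A^0$ is block diagonal, and $E_ez$ depends only on the blocks at the ends of $e$. The load components of $A^0z$ and $E_ez$ are zero.

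The output difference of agent $i$ is $c_iz$, where $c_i$ depends only on $z_i$. By (2), the error
$$\varepsilon z=(c_iz-w_i\mathbf 1^Tu)_{i\in\mathcal V}$$
tends to zero from every $z(0)$, for every signal with dwell time $\tau$.

*Step 1: an invariant subspace.* Let $Z$ be the set of $z$ such that $\varepsilon\Phi z=0$ for all products
$$\Phi=e^{A_{F_l}t_l}\cdots e^{A_{F_1}t_1},\qquad l\ge1,\quad t_1,\dots,t_l\ge\tau .$$
By analyticity, these identities extend to all real $t_1,\dots,t_l$. Hence $Z\subseteq\ker\varepsilon$, and $Z$ is invariant under every $A_F$. It is then invariant under $E_e=A_\emptyset-A_{\{e\}}$ and under $A^0=A_\emptyset-\sum_eE_e$.

*Step 2: every load occurs in $Z$.* By finite dimensionality, there are products $\Phi_1,\dots,\Phi_p$ as above with $Z=\bigcap_a\ker\varepsilon\Phi_a$. Suppose that, for some $u$, no point $(x,u)$ lies in $Z$. The image of $\{(x,u):x\text{ arbitrary}\}$ under $z\mapsto(\varepsilon\Phi_az)_a$ is an affine subspace that misses the origin. Thus there is a $\kappa>0$ such that
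$$\max_a\|\varepsilon\Phi_a(x,u)\|\ge\kappa\quad\text{for all }x.$$
From the current state, apply the signal segment of a maximizing $\Phi_a$, and repeat. The resulting signal has dwell time $\tau$, and the error is at least $\kappa$ after every segment. This contradicts convergence. Therefore a linear map $u\mapsto z(u)\in Z$ with load component $u$ exists.

*Step 3: decomposition over the surviving links.* The subspace $Z_0=\{z\in Z:\mathbf 1^Tu=0\}$ is invariant under $A^0$ and every $E_e$. Each $c_i$ vanishes on it. Let $\mathcal O_e$ be the space of linear forms that vanish on $Z_0$ and depend only on the two blocks at the ends of $e$. Set
$$\mathcal O^F=\sum_{e\notin F}\mathcal O_e .$$
If $\psi\in\mathcal O_e$, then $\psi A^0\in\mathcal O_e$ and $\psi E_{e'}\in\mathcal O_{e'}$ for every $e'$. Hence $\mathcal O^F$ is invariant under right multiplication by $A_F$.

Agent 1 has a surviving link, so $c_1\in\mathcal O^F$, and therefore $c_1e^{A_Ft}\in\mathcal O^F$ for all $t$. Under the constant signal $F$, these forms converge to $z\mapsto w_1\mathbf 1^Tu$. Since $\mathcal O^F$ is closed, there are linear forms $\psi_{ij}^F$ such that, for all $z$,
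$$\mathbf 1^Tu=\sum_{\{i,j\}\in\mathcal E\setminus F}\big(\psi^F_{ij}(z_i)+\psi^F_{ji}(z_j)\big),$$
and each bracket vanishes on $Z_0$. Put $\psi_{ij}^F=0$ on $F$. Comparing the terms in block $i$ gives $\sum_j\psi_{ij}^F(z_i)=u_i$.

*Step 4: the rank.* By Step 3, the forms $\theta^F_{ij}(u)=\psi^F_{ij}(z_i(u))$, $u\in\mathcal U$, are a routing scheme. Those at agent $i$ factor through
$$\{z_i(u):u\in\mathcal U\}\subseteq\ker c_i\subseteq\mathbb R^{m_i+1}.$$
Since $c_iz(u)=w_i\mathbf 1^Tu$ for all $u$, the form $c_i$ is nonzero. Thus $\rho_i(\theta)\le m_i$.

*Sufficiency.* Identify forms on $\mathcal U$ with vectors in $\mathcal U$. Let $W_{ij}=\operatorname{span}_F\theta_{ij}^F$, with orthogonal projector $\Pi_{ij}$, and let $W_i=\sum_jW_{ij}$. The space $W_i$ has dimension $\rho_i(\theta)$. It contains $\hat e_i=\sum_j\theta_{ij}^F$, which represents $u\mapsto u_i$.

Give agent $i$ a state $x_i\in W_i$ and the output $P_i=D_i+\hat e_i^Tx_i$. Use the gradient flow of
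$$\Psi_F=\frac12\sum_{\{i,j\}\in\mathcal E\setminus F}\Big(\|\Pi_{ij}(x_i-x_j)\|^2+\big(f_i'(P_i)-f_j'(P_j)\big)^2\Big).$$
This flow is additive and affine; it is a sheaf diffusion in the sense of [25], with affine offsets. The projections of $P^*-D$ onto the spaces $W_i$ form a common zero of all $\Psi_F$.

At a zero of any $\Psi_F$, the marginal costs agree because the surviving graph is connected. Moreover,
$$\mathbf 1^T(P-D)=\sum_{\{i,j\}\in\mathcal E\setminus F}(\theta^F_{ij})^T(x_i-x_j)=0 .$$
Thus $P=P^*$ there, and Lemma 3 gives reliability. Any surplus states can be left uncoupled. □

## Appendix B
## Proof of Theorem 2

*Class (R1).* Fix the link $\{i,i+1\}$, with indices modulo $n$. If another link fails, the surviving graph is a path. The form $\theta^F_{i,i+1}$ must then be the sum of $u$ over the arc between the failed link and $i$. These arcs are nested and have lengths $1,\dots,n-1$, so their sums are independent on $\mathcal U$. Hence $\rho_i(\theta)=n-1$ for every scheme, and Theorem 1 applies.

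*Class (R3).* Fix a failure signal and a time $t$. Since $(\bar x,\bar D)$ is a common equilibrium, the flow is differentiable there. Its derivative is the transition matrix of the linearized controller, which is additive and does not depend on the signal except through $F(t)$.

Apply the estimate in (R3) to the deviation $\epsilon z(0)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. By (2), the linearization satisfies $\|\varepsilon z(t)\|\le\omega(t)\|z(0)\|$. Steps 1–4 of Appendix A now give (5) on any graph, and the ring bound follows as above.

*Class (R2).* Restrict the loads to a small open box around $\bar D$ on which (2) holds. Comparing the equilibrium equations for $F=\emptyset$ and $F=\{e\}$ shows that every coupling term $X_{ij}$ vanishes at $x^*(D)$. Every local term $X_i$ then vanishes too.

Suppose that $z_i^*(D)=z_i^*(D')$, where $z_i^*(D)=(x_i^*(D),D_i)$. For $1\le l\le n-1$, let $S=\{i+1,\dots,i+l\}$ and fail the link $\{i+l,i+l+1\}$. Give the agents in $S$ their states and loads from $D'$, and give the other agents theirs from $D$. The resulting load $D''$ lies in the box.

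The only surviving link between the two groups is $\{i,i+1\}$. Its coupling terms vanish because $z_i^*(D)=z_i^*(D')$. The combined state is therefore an equilibrium. Reliability gives $P_i^*(D'')=P_i^*(D)$, so (2) implies
$$\sum_{j\in S}D'_j=\sum_{j\in S}D_j .$$
This holds for every $l$, and $D_i=D_i'$. Hence $D=D'$.

The map $D\mapsto z_i^*(D)$ is thus a continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^{m_i+1}$. Invariance of domain gives $m_i\ge n-1$. □

All three arguments use the dispatch problem only through (2). They do not require $\sum_iw_i=1$.

## Appendix C
## Proof of Theorem 3

Stack the mismatches as $r=Hu+Q\xi$, where $u=P-D$. Let $M_F$ be the diagonal matrix that sets the entries on failed links to zero, and let $\hat r=M_Fr$. With $L_F$ the Laplacian of the surviving graph, (8) reads
$$\dot\lambda=-L_F\lambda-\delta H^T\hat r,\qquad\dot\xi=-Q^T\hat r .$$
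Let $\gamma>0$ be the least second eigenvalue among the matrices $L_F$. Each $R_i$ is nondecreasing and $\ell$-Lipschitz, where $\ell=\max_i1/(2\alpha_i)$. Below, $C$ and $c$ denote positive constants with the same dependence as $\delta^*$.

*Step 1: properties of the code.* Apply Lemma 2 with $\zeta_i=u_ig(0)$. It shows that for every $u\in\mathcal U$ there is a $\xi$ with $Hu+Q\xi=0$. Hence there is a matrix $\Xi$ such that
$$Q\Xi u=-H\Big(u-\frac{\mathbf 1^Tu}{n}\mathbf 1\Big),\qquad u\in\mathbb R^n.\tag{13}$$
Identity (9) holds for arbitrary $u$ and $\xi$. Together with Vandermonde independence, it gives
$$M_F(Hu+Q\xi)=0\ \Longrightarrow\ \mathbf 1^Tu=0\ \text{ and }\ Hu+Q\xi=0.\tag{14}$$

*Step 2: coordinates.* Define
$$\mu=\frac{\mathbf 1^T\lambda}{n},\qquad e=\lambda-\mu\mathbf 1,\qquad \bar u_i=R_i(\mu)-D_i,\qquad S(\mu)=\mathbf 1^T\bar u .$$
Let $\Pi$ be the orthogonal projector onto the range of $Q^T$, and put $\eta=\Pi(\xi-\Xi\bar u)$. By (13),
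$$\bar r:=H\bar u+Q\xi=\frac SnH\mathbf 1+Q\eta,\qquad\|r-\bar r\|\le C\|e\|.$$
By (14), the map $(S,\eta)\mapsto M_F\bar r$ is injective on $\mathbb R\times\operatorname{range}Q^T$. There are finitely many failure sets, so
$$|S|+\|\eta\|\le C\|M_F\bar r\|\le C(\|\hat r\|+\|e\|).\tag{15}$$

*Step 3: a common Lyapunov function.* By feasibility, the nondecreasing function $S$ has a zero $\lambda^*$, and $P_i^*=R_i(\lambda^*)$. Define
$$W(\mu)=\int_{\lambda^*}^{\mu}S(\nu)\,d\nu\ge0,\qquad V=\frac{W(\mu)}{\delta}+\frac12\|\eta\|^2+\frac{\|e\|^2}{2\delta}.$$
Almost everywhere,
$$\dot\mu=-\frac\delta n\mathbf 1^TH^T\hat r,\qquad\|\dot{\bar u}\|\le C\delta\|\hat r\|,\qquad\dot\eta=-Q^T\hat r-\Pi\Xi\dot{\bar u}.$$
Therefore
$$\dot V=-\bar r^T\hat r-\eta^T\Xi\dot{\bar u}-\frac1\delta e^TL_Fe-e^TH^T\hat r .$$
Use $r^T\hat r=\|\hat r\|^2$ and (15). For $\delta\le1$,
$$\dot V\le-(1-C\delta)\|\hat r\|^2+C\|e\|\|\hat r\|-\frac\gamma\delta\|e\|^2 .$$
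By Young's inequality, there is a $\delta^*>0$ such that the right side is at most $-\frac12(\|\hat r\|^2+\|e\|^2)$ for $\delta<\delta^*$. Applying (15) again gives
$$\dot V\le-c\,(S^2+\|\eta\|^2+\|e\|^2)\tag{16}$$
for every failure set.

*Step 4: exponential convergence.* Let $\Lambda^*$ be the closed interval of zeros of $S$. For initial states in a bounded set, (16) bounds $W$ uniformly, and hence bounds $\operatorname{dist}(\mu,\Lambda^*)$.

The function $S$ is nondecreasing and piecewise affine with finitely many pieces. On this range it therefore satisfies $|S|\ge\kappa\operatorname{dist}(\mu,\Lambda^*)$ for some $\kappa>0$. Thus
$$W\le|S|\operatorname{dist}(\mu,\Lambda^*)\le S^2/\kappa .$$
By (16), $V$ decays exponentially, uniformly over the failure signals.

Since $S$ is monotone and $n\ell$-Lipschitz, $S^2\le2n\ell W$. The differences $R_i(\mu)-P_i^*$ all have the same sign, so
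$$\|P-P^*\|_1\le|S|+\ell\sqrt n\,\|e\|.$$
This proves the stated estimate. The vectors $e$ and $r$, and hence $\dot\lambda$ and $\dot\xi$, also decay exponentially. The state converges to a point with $e=0$ and $r=0$, which is an equilibrium for every $F$. The capacity limits hold by (7).

Finally, $(\lambda^*\mathbf 1,\Xi(P^*-D))$ is a common equilibrium. It is continuous in $D$ wherever no limit is reached, which justifies Remark 5. □

## Appendix D
## Proof of Theorem 4

*Part 1.* A partition into $q\ge2$ parts is crossed by at least $(2k+1)q/2$ edges of $\mathcal G$, hence by at least $(2k+1)q$ strands of $2\mathcal G$. Lemma 1 gives (6).

*Part 2.* Arrange $q$ cliques of $2k$ vertices in a ring. Split each clique into $k$ left and $k$ right vertices, and match its right vertices to the left vertices of the next clique. Every vertex has exactly one link leaving its clique, so the graph is $2k$-regular.

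Splitting a clique costs at least $2k-1$ edges. A cut that splits two cliques therefore has at least $4k-2\ge2k$ edges. A cut that splits none contains two matchings. If exactly one clique is split, the cut contains a further edge, because the remaining cliques form a connected graph adjacent to every vertex of the split clique. The graph is thus $2k$-edge-connected.

Allow only the empty failure set and the failure of one entire matching. The vector field of each agent then has two forms: $X^1$ when its outside link works, and $X^0$ when it does not. It equals $X^0+a(X^1-X^0)$, where $a$ is the status of that link.

Regard each clique as a single agent. Freeze all but one of its loads, and take the generation at the remaining bus as its output. This gives an additive controller on a ring of $q$ agents, in the same class, with targets of the form (2). By Appendix B, every clique has at least $q-1$ states in total. One of its agents has at least $(q-1)/(2k)=(n-2k)/(4k^2)$.

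*Part 3.* Fix an edge $e$ in a largest series class. Failing any other edge of the class makes $e$ a bridge. The resulting flows on $e$ are the sums of $u$ over $\sigma-1$ strictly nested, nonempty, proper vertex sets. They are independent on $\mathcal U$, so (5) gives the lower bound.

For the upper bound, take a partition into $q\ge2$ parts with $c$ crossing edges. The quotient multigraph is 2-edge-connected, and its series classes have at most $\sigma$ edges. Put $\nu=c-q+1$.

Contract all but one edge of each of its series classes, keeping loops. The contracted edges contain no cycle, so $\nu$ is unchanged. The result has $c'\ge c/\sigma$ edges and is either a single vertex or 3-edge-connected. In the first case $\nu=c'$. In the second it has at most $2c'/3$ vertices, so $\nu\ge c'/3$. Hence
$$3\sigma(q-1)=3\sigma(c-\nu)\le(3\sigma-1)c,$$
and Lemma 1 gives (6) with $b=3\sigma-1$.

On a ring, $c\ge q$ and $(n-1)q\ge n(q-1)$. Thus (6) holds with $b=n-1$, and $m_i=b(d_i-1)=n-1$. □

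## Appendix E
## Proof of Theorem 5

A partition into $q\ge2$ parts is crossed by at least $6k(2k+1)q/2=Nq$ parity strands. Lemmas 1 and 2 therefore apply to these strands.

*Step 1: a consistent state exists.* Problem (10) minimizes $\sum_iJ_i(y_i)$ over antisymmetric $y$. It is a feasible convex quadratic program with cost bounded below, so it has a solution $y$ and Lagrange multipliers. Thus there is a symmetric $\pi$ with
$$J_i(y_i)+J_i^*(\pi_i)=\pi_i^Ty_i .$$
Set $v_{ij}=\pi_{ij}y_{ij}$, so that (11) holds. The vectors
$$\zeta_i=-\sum_{\text{data strands }s\ni i}\phi_{is}g(t_s)$$
then sum to zero. Lemma 2 supplies parity coordinates with zero mismatch and $G_i\phi_i=0$. Consequently,
$$\mathcal Z=\{\phi:\ \phi_i\in\mathcal C_i\text{ for all }i,\ r=0\}$$
is nonempty.

*Step 2: every point of $\mathcal Z$ is optimal.* Summing the inequalities that define the sets $\mathcal C_i$ and using (11) gives $\sum_i\big(J_i(y_i)+J_i^*(\pi_i)\big)\le0$. For any antisymmetric $y'$, symmetry of $\pi$ gives $\sum_i\pi_i^Ty_i'=0$. By Fenchel's inequality,
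$$\sum_iJ_i(y_i')\ge-\sum_iJ_i^*(\pi_i)\ge\sum_iJ_i(y_i).$$

*Step 3: convergence.* The law (12) is the gradient flow of
$$\Psi_F(\phi)=\frac12\sum_i\operatorname{dist}(\phi_i,\mathcal C_i)^2+\frac12\|M_Fr\|^2,$$
which is convex and has a Lipschitz gradient. At a zero of $\Psi_F$,
$$\sum_sr_sg(t_s)=\sum_iG_i\phi_i=0,$$
and at most $k(6k+3)=N$ mismatches can be nonzero. Their labels are distinct, so $r=0$. Every $\Psi_F$ therefore has the same zero set $\mathcal Z$.

By Lemma 3, the trajectory has a limit point in $\mathcal Z$, and its distance to that point is nonincreasing. Hence it converges. The references are continuous functions of the state, so they converge to an optimal solution. They satisfy the limits at all times because $J_i$ is finite on $\mathcal C_i$. □
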